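\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\mathsf{EL}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\HEL}{\mathcal{H}_{\EL}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PrI}{\mathsf{PrI}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Sturm}{\mathsf{Sturm}}
\newcommand{\Match}{\mathsf{Match}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\eq}{\mathsf{eq}}
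\newcommand{\less}{\mathsf{less}}

\title{Discrete Linear Ensemble Logic without an Oracle:\\
Completeness, Sturmian Words, and Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Droste and Zhang gave a Hilbert system $\HEL$ for Ensemble Logic over $\Nat$ and proved it complete relative to an oracle for monadic Presburger validity. We determine what the system proves without the oracle. Once the unit law $\varphi_0\leftrightarrow\varphi$ is added, it derives a closed formula exactly when the first-order translation of that formula follows from Presburger arithmetic with induction extended to the unary predicates. This holds although the logic has no atoms for equality or order.

We then obtain completeness for the standard semantics on two classes of words. Every formula true in all Sturmian words is derivable from a single formula stating aperiodicity and balance. In fact, these two conditions and Presburger induction axiomatise the common first-order theory of Sturmian words with addition, over all slopes and intercepts. Every formula true in an automatic word is derivable from its defining recurrences, written with auxiliary propositions where necessary.

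Finally, every valid closed formula in negation normal form without universal quantifiers is derivable. In contrast, a valid formula whose only quantifiers are two universal ones is not derivable, although Peano induction proves it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ensemble Logic has a proof system whose strength has not been determined. The logic was introduced by Zhang~\cite{zhang} to state metric requirements on biomedical records. Its discrete version $\EL(\Nat)$ speaks about $\omega$-words through displacements $\varphi_u$, windows $\Box_t\varphi$, and quantifiers over the lengths that occur in $u$ and $t$.

Droste and Zhang~\cite{dz} showed that validity in $\EL(\Nat)$ is $\Pi^1_1$-complete, so no effective calculus derives all valid formulas. They proposed a Hilbert system $\HEL$ and completed it by a rule that accepts any formula whose first-order translation is valid. As they point out, this argument uses none of the axioms of $\HEL$, and they suggest investigating where an oracle is needed. One would like to know whether the axioms capture all reasoning by induction about words and addition, and for which words such reasoning reaches every truth.

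The obstacle is that $\EL$ has no atoms comparing two lengths. Its induction scheme therefore does not directly apply to statements involving $x=y$ or $x<y$. In a canonical model, time can be a cycle of nonstandard length, and a window is only a formal operator obeying a recursion. Our central observation is that the available induction still locates the lexicographically least point of such a cycle. This point allows us to identify the windows with intervals and to unroll the cycle into a model of Presburger arithmetic with full induction.

\paragraph*{Contributions}
Let $\HH$ be $\HEL$ together with $\varphi_0\leftrightarrow\varphi$. Let $\PrI$ be Presburger arithmetic with induction for all first-order formulas involving the unary predicates. Both are defined in \S\ref{sec:syntax}.

\begin{enumerate}
\item We prove that $\HH$ is sound and strongly complete for the models of $\PrI$ (\S\ref{sec:complete}).
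\item We deduce that $\HH$ derives every valid closed existential formula, even with boxes allowed. We also show that it derives every formula true in an automatic word from recurrences defining that word, possibly with auxiliary propositions (\S\ref{sec:auto}).
\item We prove that $\PrI$, aperiodicity and balance axiomatise the first-order theory of the class of Sturmian words with addition. Hence $\HH$ with one further hypothesis is complete for this uncountable class (\S\ref{sec:sturm}).
\item We exhibit a valid formula $\forall x\forall y\,\psi$, with $\psi$ quantifier-free, that $\HH$ does not derive. It becomes derivable when an auxiliary proposition marks the squares, which gives exactly the strength of Peano induction (\S\ref{sec:indep}).
\end{enumerate}

\section{Background}\label{sec:back}

\subsection{Motivations from words and protocols}

Many theorems about infinite words concern repetitions and recurrence, and can be stated with addition and letter predicates~\cite{shallit}. The definitions of the words can often be stated in the same way. Write $[t]\varphi$ for $\Box_{t+1}\varphi$, which says that $\varphi$ holds at the offsets $0,\dots,t$, and read the proposition $p$ as the letter $1$. The Thue--Morse word is the only model of
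\begin{equation}\label{eq:tm}
\neg p\wedge\forall x\,(p_{2x}\leftrightarrow p_x)\wedge\forall x\,(p_{2x+1}\leftrightarrow\neg p_x).
\end{equation}
A binary $\omega$-word is \emph{Sturmian} if and only if it is not ultimately periodic and has no two factors of the form $0w0$ and $1w1$~\cite[Chapter~2]{lothaire}. The second condition is called \emph{balance}. With $\chi:=\neg p_x\wedge p_y$, the two conditions read
\begin{equation}\label{eq:sturm}
\begin{aligned}
\Sturm:={}&\forall x\,\forall d\,\exists z\,\neg(p_{x+z}\leftrightarrow p_{x+z+d+1})\\
&\wedge\neg\exists x\,\exists y\,\Bigl(\chi\wedge\bigl(\chi_1\vee\exists t\,(([t](p_x\leftrightarrow p_y))_1\wedge\chi_{t+2})\bigr)\Bigr).
\end{aligned}
\end{equation}
We will show that all consequences of \eqref{eq:tm} and all consequences of \eqref{eq:sturm} have derivations in $\HH$.

For a contrasting example, suppose that a clinic gives exactly one dose on each of $2y+1$ consecutive days. Every patient receives two doses in that period, either one day apart or $x+2$ days apart. Let $p$ and $q$ mark the first doses of these two regimens, and let the period begin on day $x+2$. The protocol is
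\begin{equation}\label{eq:match}
\Match(x,y):=[2y]\,\mathsf{One}(p_{x+2},p_{x+1},q_{x+2},q)\wedge\zeta\wedge\zeta_{2y+1},
\qquad \zeta:=\neg p_{x+1}\wedge[x+1]\neg q,
\end{equation}
where $\mathsf{One}$ says that exactly one of its arguments holds. The protocol is infeasible because the number of doses is odd. We will show that $\HH$ cannot prove this.

\subsection{Comparison with neighbouring results}

Measuring a temporal calculus against nonstandard time goes back to Andr\'eka, N\'emeti and Sain~\cite{ans} and to Abadi~\cite{abadi}. Theorem~\ref{thm:complete} belongs to this tradition. Its particular difficulty is to recover ordered, cancellative time from a language that mentions neither order nor equality.

The theory of an automatic word with addition is decidable by the B\"uchi--Bruy\`ere theorem~\cite{bhmv}. Kovalyov~\cite{kovalyov} axiomatised B\"uchi arithmetic by formalising that theorem. Our Theorem~\ref{thm:auto} is a short argument in the same spirit, carried out in the language of the recurrences alone.

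Hieronymi, Ma, Oei, Schaeffer, Schulz and Shallit~\cite{sturmian} proved that the common theory of Sturmian words with addition is decidable, using automata for Ostrowski numeration. Decidability does not identify principles from which the theory follows. Khani, Valizadeh and Zarei~\cite{kvz} gave explicit axioms for the ordered group of integers with the Beatty function of one slope, the golden ratio. Theorem~\ref{thm:sturm} treats the class of all Sturmian words, and its only axioms besides induction are the basic laws of addition and the definition of the class.

We use several classical ideas: least rotations in the sense of Lyndon, the continued-fraction structure of Sturmian words~\cite{lothaire}, and the composition method with its merging argument~\cite{shelah}. Replacing a definably well-founded structure by a standard one, up to a given quantifier rank, follows Doets~\cite{doets}. The independence result uses the link between induction and bounded-depth proofs due to Paris and Wilkie~\cite{pw} and Ajtai~\cite{ajtai}, together with a lower bound of H\aa stad~\cite{hastad}.

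\section{Syntax and Semantics}\label{sec:syntax}

Fix a finite set $\Prop$ of propositions.

\begin{definition}[Formulas~\cite{dz}]
Terms are built from numerals and variables by addition. Formulas are given by
\[
\varphi,\psi::=p\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi_u\mid\Box_t\varphi\mid\forall x\,\varphi,
\]
where $p\in\Prop$, $u$ is a term, and $t$ is a term with positive constant part. The other connectives, $\Diamond_t$ and $\exists$ are the usual abbreviations.
\end{definition}

\begin{definition}[Inductive words]
The theory $\PrI$ has the symbols $0,1,+$ and a unary predicate for each $p\in\Prop$. Its axioms are
\begin{equation}\label{eq:basic}
x+1\ne0,\qquad x+1=y+1\to x=y,\qquad x+0=x,\qquad x+(y+1)=(x+y)+1,
\end{equation}
and induction for all first-order formulas of this language, with parameters. An \emph{inductive word} is a model $W=(M,0,1,+,\alpha)$ of $\PrI$, where $\alpha\colon M\to2^{\Prop}$ records the predicates.
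\end{definition}

Put $x\le y$ if $x+d=y$ for some $d$. Then $M$ is the non-negative part of a \emph{$\Int$-group}, that is, a discretely ordered abelian group with division with remainder by each positive standard integer. Every nonempty definable subset of $M$ has a least element, and a greatest one if it is bounded. Throughout, ``definable'' allows parameters. The $\omega$-words are the inductive words with $M=\Nat$, and \emph{valid} means true in all $\omega$-words.

\begin{definition}[Satisfaction]
In an inductive word, variables range over $M$. At a point $i$, the proposition $p$ holds if $p\in\alpha(i)$. The formula $\varphi_u$ holds if $\varphi$ holds at $i+u$, and $\Box_t\varphi$ holds if $\varphi$ holds throughout $[i,i+t)$. Connectives and quantifiers have their usual meaning. For closed $\varphi$, we write $W\models\varphi$ if $\varphi$ holds at $0$.
\end{definition}

These clauses translate each closed formula $\varphi$ into a first-order sentence $T_0(\varphi)$, as in~\cite{dz}.

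\paragraph*{The system $\HH$.}
The rules are modus ponens, generalisation, and necessitation for displacements and windows. We use the following axioms, with the labels of~\cite{dz} except for the new axiom (B0).
\begin{description}
\item[(A1)] propositional tautologies;
\item[(A2)] $\forall x\,\varphi\to\varphi[u/x]$, for $u$ free for $x$;
\item[(A3)] $\forall x(\varphi\to\psi)\to(\varphi\to\forall x\,\psi)$, for $x$ not free in $\varphi$;
\item[(B0)] $\varphi_0\leftrightarrow\varphi$;
\item[(B1)] $(\neg\varphi)_u\leftrightarrow\neg\varphi_u$ and $(\varphi\wedge\psi)_u\leftrightarrow\varphi_u\wedge\psi_u$;
\item[(B2)] $(\varphi_u)_v\leftrightarrow\varphi_{u+v}$;
\item[(B3)] $\varphi_u\leftrightarrow\varphi_v$, if $u=v$ for all values of the variables;
\item[(B4)] $(\forall x\,\varphi)_u\leftrightarrow\forall x\,\varphi_u$, for $x$ not in $u$;
\item[(C2)] $\Box_t(\varphi\to\psi)\to(\Box_t\varphi\to\Box_t\psi)$;
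\item[(C4)] $\Box_t\varphi\to\Box_s\varphi$, if $s\le t$ for all values of the variables;
\item[(C5)] $\Box_1\varphi\leftrightarrow\varphi$;
\item[(C8)] $\Box_{s+t}\varphi\leftrightarrow\Box_s\varphi\wedge(\Box_t\varphi)_s$;
\item[(D2)] $\varphi(0)\wedge\forall x(\varphi(x)\to\varphi(x+1))\to\forall x\,\varphi(x)$.
\end{description}
Arithmetic facts enter only through the side conditions of (B3) and (C4), which amount to comparing coefficients. The remaining schemas (C1), (C3), (C6), (C7) and (D1) of $\HEL$ hold in all inductive words. We do not use them, so our results hold with or without them. For a set $\Gamma$ of closed formulas, $\Gamma\vdash\varphi$ means that $\HH$ derives $\psi\to\varphi$ for some finite conjunction $\psi$ of members of $\Gamma$.

Axiom (B0) is a notational convention in~\cite{zhang} and is not listed in~\cite{dz}. It cannot be omitted. To see this, adjoin to $\Nat$ a point $*$ from which displacement by $u$ leads to $u$, and whose window of length $t$ is $\{*\}\cup[1,t)$. All other axioms and rules remain sound, but $p_0\leftrightarrow p$ can fail at $*$.

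We will twice construct an inductive word by repeating an interval.

\begin{lemma}[Repetition]\label{lem:repeat}
Let $B$ be a linear order, and let $\mathcal D$ be a family of relations on $B$ closed under first-order definitions with parameters. Assume that every nonempty subset of $B$ in $\mathcal D$ has a least element. Let $W$ be a structure on $\Nat\times B$ satisfying \eqref{eq:basic}, in which every nonzero element is $x+1$ for a lexicographically smaller $x$. Suppose that the graph of addition and the predicates are finite unions of products $X\times Y$, with $X$ a relation on $\Nat$ and $Y\in\mathcal D$. Then $W$ is an inductive word.
\end{lemma}

\begin{proof}
Such unions are closed under Boolean operations and projections. Every nonempty definable subset of $W$ is therefore such a union and has a lexicographically least element. Induction follows by considering a least counterexample.
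\end{proof}

\section{Completeness for Inductive Words}\label{sec:complete}

\begin{theorem}[Completeness]\label{thm:complete}
For a set $\Gamma\cup\{\varphi\}$ of closed formulas, $\Gamma\vdash\varphi$ if and only if every inductive word satisfying $\Gamma$ satisfies $\varphi$. In particular,
\[
\HH\vdash\varphi\quad\Longleftrightarrow\quad\PrI\vdash T_0(\varphi).
\]
\end{theorem}

Soundness is checked as over $\Nat$, since the translation of (D2) is an induction axiom of $\PrI$. For completeness, we construct an inductive word satisfying a given consistent set of closed formulas.

\paragraph*{The canonical structure.}
Add countably many constants, treated as variables that are never bound. By the Henkin construction, extend the given set to a maximal consistent set $\Delta$ of closed formulas with witnesses. Let $A$ be the free commutative monoid generated by $1$ and the constants. The calculus admits replacement of provable equivalents. Hence, by (B3) and (C4), elements of $A$ can be substituted for variables unambiguously.

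Write $i\Vdash\varphi$ for $\varphi_i\in\Delta$. This relation commutes with the connectives and with quantification over $A$. Moreover, $i\Vdash\varphi_u$ iff $i+u\Vdash\varphi$, and $0\Vdash\varphi$ iff $\varphi\in\Delta$. Axioms (C5) and (C8) give
\begin{equation}\label{eq:window}
\begin{aligned}
i\Vdash[0]\varphi&\iff i\Vdash\varphi,\\
i\Vdash[s+t+1]\varphi&\iff i\Vdash[s]\varphi\ \text{ and }\ i+s+1\Vdash[t]\varphi.
\end{aligned}
\end{equation}

Call a relation on $A$ \emph{expressible} if it has the form $\{\bar a\mid\theta(\bar a)\in\Delta\}$ for a formula $\theta$ with parameters. Expressible relations are closed under Boolean operations, quantification and substitution of terms. The relation $i\Vdash\varphi(\bar a)$ is expressible in $(i,\bar a)$. By (D2), an expressible set that contains $0$ and is closed under $+1$ is all of $A$. Every induction on elements of $A$ below is of this kind. We may not assume that equality on $A$ is expressible.

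\begin{lemma}[Comparison]\label{lem:compare}
Let $Q$ be expressible. If $Q(s,s)$, $Q(s,s+d+1)$ and $Q(s+d+1,s)$ hold for all $s,d$, then $Q(s,t)$ holds for all $s,t$.
\end{lemma}

\begin{proof}
We show $\forall t\,\forall c\;Q(s+c,t+c)$ by induction on $s$. An inner induction allows us to treat $t=0$ and $t=t'+1$ separately. The cases with $s=0$ or $t=0$ are the hypotheses. The case $(s+1,t'+1,c)$ is the induction hypothesis at $(s,t',c+1)$.
\end{proof}

Let $\alpha(i)=\{p\mid i\Vdash p\}$, and put $i\sim j$ if $\alpha(i+z)=\alpha(j+z)$ for all $z$. This is an expressible congruence. Equivalent points satisfy the same formulas with parameters. This follows by structural induction, using \eqref{eq:window} and an induction on $t$ in the case of $[t]\varphi$.

We may therefore regard points as elements of the monoid $C=A/{\sim}$, while window lengths remain in $A$. We use the same letter for an element and its class. Equality in $C$ is expressible. Thus every element of $C$ is $0$ or has the form $d+1$, and by Lemma~\ref{lem:compare} any $i,j\in C$ satisfy
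\begin{equation}\label{eq:tri}
i=j\quad\text{or}\quad j\in i+1+C\quad\text{or}\quad i\in j+1+C.
\end{equation}
Let $K=\{i\in C\mid i+d+1=i\text{ for some }d\}$. This is the cycle of $C$, and it may be empty.

\begin{lemma}[The cycle]\label{lem:cycle}
If $i\in K$, then $K=i+C$. Every translation is injective on $K$.
\end{lemma}

\begin{proof}
Let $i+d+1=i$. All elements of $i+C$ satisfy the same equation, so $i+C\subseteq K$. By induction on $c$, there is $z$ with $i+c+z=i$: when $c$ increases by $1$, replace $z$ by $z+d$. Thus reachability by translation is symmetric on $K$, and \eqref{eq:tri} gives $K=i+C$. Finally, suppose that $j=i+a$ and $i+c=j+c$. With $z$ as above,
$j=i+c+z+a=j+c+z=i+c+z=i$.
\end{proof}

\begin{lemma}[Marker]\label{lem:marker}
If $K\neq\emptyset$, some closed formula $\mu$ holds at exactly one point of $C$, and this point lies in $K$.
\end{lemma}

\begin{proof}
Order the alphabet $2^{\Prop}$ linearly. Let $\eq(x)$ and $\less(x)$ be Boolean combinations of the formulas $p$ and $p_x$, saying that the letter at offset $x$ is equal to, respectively smaller than, the current letter. Put
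\begin{align*}
\rho&:=\exists d\,\forall z\;\eq(d+1)_z,\\
\beta(x)&:=\less(x)\vee\exists s\,\bigl([s]\eq(x)\wedge\less(x)_{s+1}\bigr),\\
\mu&:=\rho\wedge\forall x\,\neg\beta(x).
\end{align*}
The formula $\rho$ defines $K$. For $i,j\in K$, choose $x$ with $i+x=j$, and write $E_t(i,j)$ for $i\Vdash[t]\eq(x)$. By \eqref{eq:window},
\begin{align*}
E_0(i,j)&\iff\alpha(i)=\alpha(j),\\
E_{t+1}(i,j)&\iff E_t(i,j)\text{ and }\alpha(i+t+1)=\alpha(j+t+1).
\end{align*}
Induction shows that $E_t$ does not depend on the choice of $x$, that it is an equivalence relation, and that $E_{t+d}\subseteq E_t$. Write $j\prec i$ if $i\Vdash\beta(x)$. This is also independent of $x$, and $\mu$ defines the $\prec$-minimal points of $K$.

If $i\ne j$, some $E_t(i,j)$ fails. By induction, either $E_0(i,j)$ fails, or there is $s$ such that $E_s(i,j)$ holds and $E_{s+1}(i,j)$ fails. These cases exclude each other. In the second case, $s$ is unique up to $\sim$, by Lemma~\ref{lem:compare} and $E_{s+1+d}\subseteq E_{s+1}$. Hence exactly one of $i\prec j$ and $j\prec i$ holds, and there is at most one minimal point.

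For existence, let $L_t(j,i)$ mean that $j\prec i$ and $E_t(i,j)$ fails. The uniqueness just proved gives
\begin{align*}
L_0(j,i)&\iff\alpha(j)<\alpha(i),\\
L_{t+1}(j,i)&\iff L_t(j,i)\text{ or }\bigl(E_t(i,j)\text{ and }\alpha(j+t+1)<\alpha(i+t+1)\bigr).
\end{align*}
By induction on $t$, the truth of $L_t(j,i)$ depends on $i$ only through its $E_t$-class. A second induction shows that an $L_t$-minimal point exists for every $t$. For $t=0$, take a point of $K$ with least letter. If $i$ is $L_t$-minimal, take $i'$ in its $E_t$-class with $\alpha(i'+t+1)$ least. Then $i'$ is $L_{t+1}$-minimal.

Now choose $d\in A$ with $k+d+1=k$ for all $k\in K$. If $k\in K$ satisfies $[d]\eq(x)$, then $\eq(x)$ holds at $k=k+d+1$. By \eqref{eq:window}, $k\Vdash[d+1]\eq(x)$, and so $k+1\Vdash[d]\eq(x)$. By induction, $E_d(i,j)$ therefore implies $\alpha(i+z)=\alpha(j+z)$ for all $z$, that is, $i=j$. As $\prec$ is irreflexive, it coincides with $L_d$ and has a minimal point.
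\end{proof}

We can now describe the set of points covered by a window.

\begin{lemma}[Windows]\label{lem:windows}
There is an expressible family of sets $S(t)\subseteq C$, for $t\in A$, with $S(0)=\{0\}$ and $S(t+1)=S(t)\cup\{t+1\}$. It satisfies
\begin{gather}
S(s+t)=S(s)\cup(s+S(t)),\label{eq:S1}\\
i\Vdash[t]\varphi\iff i+j\Vdash\varphi\text{ for all }j\in S(t).\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
For $j\notin K$, put $j\in S(t)$ if $t\in j+C$. If $j+c=0$, then $j+(j+c)=j$, so $j$ is not of the form $d+1$ and hence $j=0$. Suppose next that $t+1=j+c$ and $t\notin j+C$. By \eqref{eq:tri}, $j=t+1+a=j+c+a$ for some $a$. Since $j\notin K$, we get $c=0$ and $j=t+1$. This proves the recursion for points outside $K$.

For the points of $K$, let $\nu(c):=\rho\wedge\mu_c$. By Lemmas~\ref{lem:cycle} and~\ref{lem:marker}, each $\nu(c)$ holds at no more than one point, and every $j\in K$ satisfies some $\nu(c)$. Put $j\in S(t)$ if there is $c$ with $j\Vdash\nu(c)$ and $0\Vdash\neg[t]\neg\nu(c)$. The recursion follows from \eqref{eq:window}.

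The recursion gives $s\in S(s)$, and then \eqref{eq:S1} and \eqref{eq:S2} follow by induction on $t$.
\end{proof}

\begin{lemma}[Order of first visits]\label{lem:order}
There is an expressible linear order on $C$, with least element $0$, such that:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item every $c\in C$ has a representative $\hat c\in A$ with $S(\hat c)=[0,c]$;
\item every nonempty expressible subset has a least element;
\item if $c$ is not greatest, its immediate successor is $c+1$, and every nonzero element is an immediate successor.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:S1} and Lemma~\ref{lem:compare}, the sets $S(t)$ form a chain. Put $i\le j$ if every $S(t)$ containing $j$ contains $i$. This is a total preorder. Let $\hat0=0$. For $c\ne0$, induction gives $t$ with $c\notin S(t)$ and $c\in S(t+1)$. Then $\hat c=t+1$ represents $c$, and $S(\hat c)=S(t)\cup\{c\}$ is the least member of the chain containing $c$. This proves antisymmetry and (i). For (ii), if the subset does not contain $0$, take $t$ such that $S(t+1)$ meets it and $S(t)$ does not.

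For (iii), note that $S(\hat c+1)=[0,c]\cup\{c+1\}$ is downward closed. So either $c+1$ is the immediate successor of $c$, or $S(\hat c+1)=S(\hat c)$. In the second case \eqref{eq:S1} gives $1+S(\hat c)\subseteq S(\hat c)$, so $S(\hat c)=C$ and $c$ is greatest. Finally, if $c\ne0$ and $t$ is as above, then $t<c$ and $c=t+1$.
\end{proof}

By (ii) and (iii), we may also use induction along this order.

\begin{lemma}[Unrolling]\label{lem:unroll}
There are an inductive word with domain $M$ and a letter-preserving monoid homomorphism $h\colon M\to C$, with $h(1)=1$, having the following property. Write $a\bowtie x$ if $a\in A$ has class $h(x)$ and $S(a)=h([0,x])$. Then $\bowtie$ is a submonoid of $A\times M$ that contains $(1,1)$ and projects onto both factors.
\end{lemma}

\begin{proof}
For any such word and homomorphism, $\bowtie$ contains $(0,0)$ and $(1,1)$, and it is closed under addition by \eqref{eq:S1}.

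If $K=\emptyset$, take $M=C$ and let $h$ be the identity. The axioms \eqref{eq:basic} follow from \eqref{eq:tri} and $K=\emptyset$. Induction holds because definable sets are expressible. The definition of $S$ gives $S(a)=[0,a]$.

Now let $i\in K$. Choose $z$ with $i+(i+1)+z=i$, and put $\ell=i+z$ and $N=\ell+1$ in $C$. Then $N+N=N$. Let $B=[0,\ell]$. We define an addition with carry on $M=\Nat\times B$.

Let $r\in B$. By induction, every $c\ge r$ lies in $r+C$. So there is a least $s$ with $r+s=\ell$, which we call $\bar r$. Induction on $s\le\bar r$ shows that $s\le r+s\le\ell$ and that adding $r$ maps $[0,s]$ isomorphically onto $[r,r+s]$. Indeed, for $s<\bar r$ we have $r+s<\ell$, so Lemma~\ref{lem:order}(iii) applies to both $s$ and $r+s$. Thus $\bar r\in B$, and
\begin{equation}\label{eq:iso}
s\mapsto r+s\ \text{ is an order isomorphism from }[0,\bar r]\text{ onto }[r,\ell].
\end{equation}
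For $r<\ell$, minimality shows that $\overline{r+1}$ is the immediate predecessor of $\bar r$. Since $\bar0=\ell$ and $\bar\ell=0$, induction gives $\bar{\bar r}=r$. In particular, for $r>0$, the element $\overline{\bar r+1}$ is the immediate predecessor of $r$. Define
\[
(n,r)+(n',s)=
\begin{cases}
(n+n',\,r+s)&\text{if }s\le\bar r,\\
(n+n'+1,\,u)&\text{if }s>\bar r,\text{ where }u<r\text{ and }\bar r+1+u=s.
\end{cases}
\]
By \eqref{eq:iso} for $\bar r+1$, the element $u$ exists and is unique. As $s$ runs through $B$, the sum $(0,r)+(0,s)$ moves by immediate lexicographic successors from $(0,r)$ to the predecessor of $(1,r)$. Hence \eqref{eq:basic} holds, with $0=(0,0)$ and with $1$ its successor.

Put $h(n,r)=nN+r$. This map sends $1$ to $1$. It is additive because $N+u=r+\bar r+1+u=r+s$ in the carry case. Give $x\in M$ the letter of $h(x)$. Since $nN=N$ for $n\ge1$, Lemma~\ref{lem:repeat} applies to the expressible relations on $B$, and $M$ is an inductive word. Its order is the lexicographic one, as $x+y$ never lexicographically precedes $x$.

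We have $\hat r\bowtie(0,r)$ for $r\in B$. These elements and $1$ generate $M$, so $\bowtie$ projects onto $M$. For $x=(n,r)$ with $n\ge2$, neither $h(x)$ nor $h([0,x])$ depends on $n$. The projection of $\bowtie$ to $A$ is therefore expressible, by a disjunction over $n\le2$. It contains $0$ and is closed under $+1$, so it is $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Suppose that $\bar a\bowtie\bar x$ componentwise. We claim that $\varphi(\bar x)$ holds at $y\in M$ if and only if $h(y)\Vdash\varphi(\bar a)$. Use structural induction. Atoms and connectives are immediate. Every term takes $\bowtie$-related values at $\bar a$ and $\bar x$. This settles displacements and, with \eqref{eq:S2}, windows. For quantifiers, use that $\bowtie$ projects onto both factors. Taking $y=0$ shows that $M$ satisfies the given consistent set.
\end{proof}

\section{The Existential Fragment and Automatic Words}\label{sec:auto}

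By Theorem~\ref{thm:complete}, completeness for a class of $\omega$-words follows once truth can be transferred from that class to the corresponding inductive words. The first application removes the oracle that~\cite{dz} uses for validity in the existential fragment, and it allows boxes as well.

\begin{corollary}[Existential formulas]\label{cor:exists}
Let $\varphi$ be a closed formula built from $p$ and $\neg p$ by $\wedge$, $\vee$, displacements, $\Box_t$, $\Diamond_t$ and $\exists$. If $\varphi$ is valid, then $\HH\vdash\varphi$.
\end{corollary}

\begin{proof}
The standard part of an inductive word $W$ is an $\omega$-word, so it satisfies $\varphi$. A window with standard origin and length contains only standard points. Structural induction therefore transfers the truth of $\varphi$ to $W$.
\end{proof}

\begin{definition}[Recurrences]
Let $k\ge2$. A \emph{$k$-recurrence} is a conjunction consisting of literals that fix the letter at $0$ and, for each $p\in\Prop$ and $0\le r<k$, a formula $\forall x\,(p_{kx+r}\leftrightarrow\theta_x)$. Here $\theta$ is a Boolean combination of propositions depending on $p$ and $r$.
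\end{definition}

At most one $\omega$-word satisfies a given recurrence. By Cobham's characterisation~\cite{cobham}, every $k$-automatic word is a letter-to-letter image of a fixed point of a $k$-uniform morphism. It therefore satisfies a $k$-recurrence after finitely many auxiliary propositions are added.

\begin{theorem}[Completeness for automatic words]\label{thm:auto}
Let the $\omega$-word $\alpha$ satisfy the $k$-recurrence $R$. Then every inductive word satisfying $R$ is an elementary extension of $\alpha$. Consequently, $R\vdash\varphi$ if and only if $\alpha\models\varphi$, for every closed $\varphi$.
\end{theorem}

\begin{proof}
Let $W\models R$. Its standard part is $\alpha$. Call a finite set $F$ of first-order formulas in variables $\bar x$ \emph{stable} if, for every $\theta\in F$ and every tuple $\bar r$ of digits below $k$, the formula $\theta(k\bar x+\bar r)$ is equivalent in $W$ to a member of $F$.

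Up to equivalence, every parameter-free formula belongs to a stable set. For the predicates, take their Boolean combinations at $x$. For equality take $\{x=y,\bot\}$, and for addition take $\{x+y=z,\ x+y+1=z,\ \bot\}$. The constants are definable from addition. Finite unions and Boolean closures of stable sets are stable. If $F$ is stable and closed under disjunction, then $\{\exists y\,\theta\mid\theta\in F\}$ is stable, because
\[
\exists y\,\theta(k\bar x+\bar r,y)\leftrightarrow\exists y\bigvee_{s<k}\theta(k\bar x+\bar r,ky+s).
\]

Standard elements are definable without parameters. By the Tarski--Vaught test, it thus suffices to show that every parameter-free $\theta(y)$ with a solution has a standard solution. Put $\theta$ in a stable set $F$, and consider the least solutions of the satisfiable members of $F$. If any are nonstandard, let $kb+r$ be the smallest of these, belonging to $\psi\in F$. The formula $\psi(ky+r)$ is equivalent to a member of $F$ and has the solution $b<kb+r$. Its least solution $n$ is therefore standard. Then $kn+r$ is a standard solution of $\psi$, a contradiction. The last assertion follows from Theorem~\ref{thm:complete}.
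\end{proof}

\section{Completeness for Sturmian Words}\label{sec:sturm}

In this section $\Prop=\{p\}$, and the letters are written $0<1$.

\begin{theorem}[Axiomatisation of Sturmian words]\label{thm:sturm}
A first-order sentence in the language of $\PrI$ holds in all Sturmian words if and only if it follows from $\PrI+T_0(\Sturm)$. A closed $\EL$ formula $\varphi$ holds in all Sturmian words if and only if $\Sturm\vdash\varphi$.
\end{theorem}

Fix an inductive word $W=(M,0,1,+,\alpha)$ satisfying $\Sturm$. By Theorem~\ref{thm:complete}, it suffices to show that each first-order sentence true in $W$ holds in some Sturmian word. The standard part of $W$ is of no help, since it may be constant. We instead recover a rotation and its continued fraction inside $W$. This cuts $W$ into factors, which we replace by finite ones.

\paragraph*{Recovering the rotation.}
Let $G$ be the ordered group of differences of $M$.

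\begin{lemma}[Rotation]\label{lem:rotation}
There are an ordered abelian group $\Lambda$ without a least positive element, elements $0<g<e$ of $\Lambda$, and a surjective homomorphism $X\colon\Lambda\to G$ with kernel $\Int e$ and $X(g)=1$. There is also a map $\lambda\colon M\to\Lambda$ with $\lambda(0)=0$ and
\[
X(\lambda(x))=x,\qquad|\lambda(x)-\lambda(y)|<e,\qquad\lambda(x+1)=\lambda(x)+g-\alpha(x)e.
\]
On each interval $[-ne,ne]$ with $n\in\Nat$, all these data are definable in $W$.
\end{lemma}

\begin{proof}
Distinct suffixes of $W$ have a first difference, by aperiodicity. Comparing them lexicographically gives a definable linear order $\prec$ on $M$, in which the positions with letter $0$ precede those with letter $1$. The shift $x\mapsto x+1$ is increasing on each of these two sets. If $\alpha(x)=0$ and $\alpha(y)=1$, balance gives $y+1\prec x+1$. So the shift preserves the cyclic order induced by $\prec$. By induction every translation does, and the cyclic order extends to a definable translation-invariant cyclic order on $G$.

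Apply Rieger's unwinding of a cyclically ordered group~\cite[Chapter~IV]{fuchs}. Cut the circle so that $0$ comes first, and order $\Lambda=\Int\times G$ lexicographically using this cut order on $G$. Put $(n,x)+(n',y)=(n+n'+c,x+y)$, where $c=1$ if $x+y$ precedes $x$ in the cut order and $c=0$ otherwise. This is an ordered abelian group. Let $e=(1,0)$, $g=(0,1)$ and $X(n,x)=x$.

Put $\lambda(x)=(-1,x)$ if $x\prec0$, and $\lambda(x)=(0,x)$ otherwise. Then $\lambda$ is increasing for $\prec$, and its values differ by less than $e$. Hence $\lambda(x+1)-\lambda(x)$ is $g$ if $x\prec x+1$, and $g-e$ otherwise. The suffixes at $x$ and $x+1$ first differ at the end of the current run of equal letters. So $x\prec x+1$ if and only if $\alpha(x)=0$.

Suppose that $\Lambda$ has a least positive element $v$, and let $d=|X(v)|>0$. Then $x+d$ is the immediate cyclic successor of $x$ for all $x$, or its immediate cyclic predecessor for all $x$. The letters occupy two arcs of $M$, so $\alpha(x+d)\ne\alpha(x)$ for at most two values of $x$. This contradicts aperiodicity.
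\end{proof}

We call $X(w)$ the \emph{time} of $w$. The words ``next'' and ``last'' refer to time, while signs and absolute values of elements of $\Lambda$ refer to the order of $\Lambda$. Each induction below involves only a fixed interval $[-ne,ne]$, and is therefore available in $W$.

\paragraph*{The continued fraction.}
Call $u\in\Lambda$ a \emph{record} if $X(u)>0$ and $|u|\le|w|$ for all $w\ne0$ with $|X(w)|\le X(u)$. By induction on $b\ge1$, the nonzero $w$ with $|X(w)|\le b$ have a least absolute value, and a record attains it. Since $\Lambda$ has no least positive element, the set $I\subseteq M$ of times of records is unbounded.

For $i\in I$, let $u_i$ be the unique record of time $i$, and let $i^+$ be the next element of $I$. The first record $u_1$ is the shorter of $g$ and $g-e$. Let $v_1$ be the other one, and put $v_{i^+}=u_i$. Then $|u_i|<|v_i|$, $|u_i|+|v_i|\le e$ and $0<X(v_i)\le i$. Moreover,
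\begin{equation}\label{eq:best}
|X(w)|<i\ \text{ and }\ |w|<|v_i|\quad\Longrightarrow\quad w=0.
\end{equation}
The elements $u_i$ and $v_i$ have opposite signs, since otherwise $u_i-v_i$ violates \eqref{eq:best}.

Let $U=\{w\mid w\ge\lambda(x)+g\text{ for some }x\in M\}$, an upward closed set, and put
\[
J_i=\{w\in\Lambda\mid\text{exactly one of }w+u_i\text{ and }w+v_i\text{ lies in }U\}.
\]
The sets $J_i$ decrease with $i$, and $\lambda(M)\subseteq J_1$. Two points of $J_i$ differ by less than $|u_i|+|v_i|$, so $X$ is injective on $J_i$.

For $w\in J_i$, exactly one of $w+u_i$ and $w+v_i$ belongs to $J_i$. It is the smaller one if $w+u_i+v_i\in U$, and the larger one otherwise. Call $w$ \emph{long} at level $i$ if $w+u_i\in J_i$, and \emph{short} otherwise. This is the \emph{kind} of $w$ at that level.

\begin{lemma}[Next point]\label{lem:next}
The next point of $J_i$ after $w\in J_i$ is $w+u_i$ if $w$ is long, and $w+v_i$ if $w$ is short. The same holds with $U$ replaced by $\{w\mid w\ge0\}$.
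\end{lemma}

\begin{proof}
Suppose that $0<X(z)<i$ and $|z|<|u_i|+|v_i|$. If $z$ has the sign of $u_i$, then \eqref{eq:best} gives $z-u_i=0$, which is impossible. So $z$ has the sign of $v_i$, and \eqref{eq:best} gives $z=v_i$. Hence no point of $J_i$ lies strictly between $w$ and the stated point in time.
\end{proof}

\begin{lemma}[Digits]\label{lem:digits}
Let $t_i=u_{i^+}-v_i$. There are uniformly definable sets $D_i\subseteq\Lambda$ with the following properties.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item $D_i$ is the interval $[0,t_i]$ in a subgroup $Z_i$ of $\Lambda$, oriented so that $u_i$ is positive. The group $Z_i$ is a $\Int$-group with least positive element $u_i$. On $D_i$, time is increasing and lies in $[0,i^+)$.
\item The points of $J_i$ are exactly the sums $w+t$ with $w\in J_{i^+}$ and $t\in D_i$, where $t=0$ if $w$ is short at level $i^+$.
\item Such a sum is short at level $i$ if and only if $w$ is long at level $i^+$ and $t=t_i$.
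\end{enumerate}
\end{lemma}

\begin{proof}
Write $u,v,u'$ for $u_i,v_i,u_{i^+}$. Reversing the order of $\Lambda$ and complementing $U$ if necessary, assume that $u>0$. Then $v<-u<u'<0$.

\textbf{(i)} The set $J'=[-u,-v)$ is the version of $J_i$ for the cut $\{w\mid w\ge0\}$. It contains $0$ and $u'$. Let $D_i=\{t\in J'\mid0\le X(t)<i^+\}$. By \eqref{eq:best} at $i^+$, a negative member of $D_i$ would be $-u$, which has negative time. So all members are non-negative. A step by $v$ from $J'$ leads to a negative point. By Lemma~\ref{lem:next}, every member $t$ of $D_i$ except the last is thus followed by $t+u$. The last is followed by $u'<0$, so it equals $u'-v=t_i$.

Induction along $D_i$ now gives the following facts. Time and the order of $\Lambda$ agree on $D_i$. For $s,t\in D_i$, we have $t_i-t\in D_i$, and one of $s+t$ and $s+t-(t_i+u)$ lies in $D_i$. For each standard $n\ge1$, every $t\in D_i$ equals $ns+ku$ with $s\in D_i$ and $0\le k<n$. Hence $Z_i=\Int(t_i+u)+D_i$ is a group with least positive element $u$, and each $Z_i/nZ_i$ is generated by $u$. So $Z_i$ is a $\Int$-group.

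\textbf{(ii)} The long points of $J_{i^+}$ are the $w$ with $w+u'\notin U$ and $w+u+u'\in U$. For such $w$ and $t\in D_i$, we have $w+t+u\in U$ and $w+t+v\le w+u'\notin U$. Thus $w+t\in J_i$. Short points belong to $J_i$ because $J_{i^+}\subseteq J_i$.

Conversely, let $y\in J_i$, and take the least $t\in D_i$ with $y-t+u'\notin U$. It exists because $t_i$ qualifies. If $t=0$, then $y\in J_{i^+}$. Otherwise minimality gives $y-t+u+u'\in U$, so $y-t$ is a long point of $J_{i^+}$.

\textbf{(iii)} The sum is short exactly when $w+t+u+v\in U$. If $w$ is long, this element is $w+u+u'\in U$ for $t=t_i$, and at most $w+u'\notin U$ for $t<t_i$. If $w$ is short, it is smaller than $w+u+u'\notin U$.
\end{proof}

For $y\in J_1$, let $r_j(y)$ be the last point of $J_j$ with time at most $X(y)$. It exists by induction on $j$: by Lemma~\ref{lem:next}, $r_{j^+}(y)$ is the point $w$ in the decomposition $r_j(y)=w+t$ of Lemma~\ref{lem:digits}(ii). In particular, that decomposition is unique. Lemma~\ref{lem:next} also gives $0\le X(y-r_j(y))<j$.

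For a quadruple $\bar y$, write $\delta(\bar y)=y_1+y_2-y_3-y_4$. Define the set of \emph{carries} at level $i$ by
\[
N_i=\{\kappa\in\Lambda\mid|X(\kappa)|<2i,\ |\kappa|<4|v_i|\}.
\]

\begin{lemma}[Finite memory]\label{lem:memory}
\leavevmode
\begin{enumerate}[label=\textbf{(\roman*)}]
\item Let $i\le j$ and $y\in J_i$, and suppose that $r_j(y)+z\in J_j$ has the same kind as $r_j(y)$. Then $y+z\in J_i$. For every level $k$ with $i\le k\le j$, we have $r_k(y+z)=r_k(y)+z$, and this point has the same kind at level $k$ as $r_k(y)$.
\item Each $N_i$ has at most $32$ elements. If $\bar y\in J_1^4$ and $X(\delta(\bar y))=0$, then $\delta(r_i(\bar y))\in N_i$ for all $i$.
\item There is $o'\in J_1$ such that every $y\in J_1$ has $r_j(y)\in\{r_j(0),r_j(o')\}$ for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Use induction on $j$. By Lemma~\ref{lem:digits}, the permitted digits and the resulting kinds depend only on the kind at the next level.

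\textbf{(ii)} Split the range of $X(\kappa)$ into four half-open intervals of length $i$, and the range of $\kappa$ into eight of length $|v_i|$. By \eqref{eq:best}, each of the $32$ cells contains at most one element. For the second assertion, use $0\le X(y-r_i(y))<i$ and the fact that points of $J_i$ differ by less than $2|v_i|$.

\textbf{(iii)} Call $y,y'$ equivalent if $r_j(y)=r_j(y')$ for some $j$, and hence for all larger $j$. If they are inequivalent and $X(y)<X(y')$, every $J_j$ has a point with time in $(X(y),X(y')]$. The first such time is a bounded, non-decreasing, definable function of $j$, so it is eventually constant. Thus a point in this range belongs to every $J_j$. At most one point belongs to every $J_j$, since the gaps of $J_j$ are at least $X(v_j)$, which is unbounded. Hence there are at most two classes.
\end{proof}

\paragraph*{Composition.}
A \emph{block} is a structure with a binary relation $<$, unary predicates $\mathsf{bot}$ and $\mathsf{top}$, constants $o,o'$, and quaternary relations $R_{ab}$ for $1\le a,b\le32$. A \emph{tail} is similar, but has no predicate $\mathsf{top}$ and has relations $R_a$ with one index.

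The product $B\cdot B'$ of two blocks consists of the pairs $(x,x')$ with $\mathsf{top}(x)\leftrightarrow\mathsf{bot}(x')$. It takes $\mathsf{bot}$ from $B$ and $\mathsf{top}$ from $B'$. The constants are paired, and the product is defined only when these pairs belong to it. Put
\begin{align*}
(x,x')<(y,y')&\iff x'<y'\text{ or }(x'=y'\text{ and }x<y),\\
R_{ac}(\bar x,\bar x')&\iff R_{ab}(\bar x)\text{ and }R_{bc}(\bar x')\text{ for some }b.
\end{align*}
The product of a block and a tail is the tail defined in the same way, without the index $c$. Products are associative.

Write $\equiv_m$ for agreement on sentences of quantifier rank at most $m$. There are finitely many $\equiv_m$-classes, each defined by a sentence. Playing Ehrenfeucht--Fra\"iss\'e games componentwise shows that products respect $\equiv_m$, also with distinguished elements.

List $N_i$ in increasing order as $\kappa_i^1,\kappa_i^2,\dots$. Relations that refer to an unused index will be empty. The tail $T[i]$ has domain $J_i$, ordered by time. Its predicate $\mathsf{bot}$ marks the long points, and its constants are $r_i(0)$ and $r_i(o')$. Let $R_a(\bar y)$ hold if $\delta(\bar y)=\kappa_i^a$ and $\delta(r_k(\bar y))\in N_k$ for all levels $k\ge i$.

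For $i<j$, the block $B[i,j]$ consists of the pairs
\[
x=\bigl(\text{kind of }r_j(y)\text{ at level }j,\ \ y-r_j(y)\bigr),\qquad y\in J_i.
\]
By Lemma~\ref{lem:memory}(i), $x$ determines the kind of $y$ at level $i$ and the offsets $x^{(k)}=r_k(y)-r_j(y)$ for $i\le k\le j$. The predicates $\mathsf{bot}$ and $\mathsf{top}$ say that the kind is long at levels $i$ and $j$, respectively. Pairs with the same first component are ordered by the time of the second component, and other pairs are incomparable. The constants are the images of those of $T[i]$. Finally, $R_{ab}(\bar x)$ holds if
\[
\kappa_j^b+\delta(\bar x^{(i)})=\kappa_i^a
\quad\text{and}\quad
\kappa_j^b+\delta(\bar x^{(k)})\in N_k\text{ for all levels }i\le k\le j.
\]
These structures are uniformly definable in $W$. For $i<j<k$,
\begin{equation}\label{eq:factor}
T[i]\cong B[i,j]\cdot T[j],\qquad B[i,k]\cong B[i,j]\cdot B[j,k].
\end{equation}
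Indeed, splitting $y$ at $r_j(y)$ is a bijection onto the matching pairs by Lemma~\ref{lem:memory}(i). It preserves the order because $r_j$ is monotone. The middle index in the definition of the product names the carry at level $j$.

\begin{lemma}[Finite blocks]\label{lem:finite}
For every $m\in\Nat$, each $B[i,j]$ is $\equiv_m$-equivalent to a finite block.
\end{lemma}

\begin{proof}
Consider first $B[i,i^+]$. Represent $(\text{long},t)$ by $t\in D_i$, and $(\text{short},0)$ by $-u_i$. By Lemma~\ref{lem:digits}, the block is then definable with parameters in the ordered group $Z_i$, on a bounded domain. In particular, $R_{ab}$ is the equation $\delta(\bar x^{(i)})=\kappa_i^a-\kappa_{i^+}^b$. Its right side is a parameter in $Z_i$, or else the relation is empty.

A single sentence about ordered groups says that, for some parameters, these formulas define a block with bounded domain in the given $\equiv_m$-class. Every $\Int$-group is elementarily equivalent to $\Int$, by Presburger's theorem. So the sentence holds in $\Int$, where bounded sets are finite.

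For fixed $m$, being equivalent to a finite block is a union of $\equiv_m$-classes, and hence a definable property of $(i,j)$. The lemma follows by induction on $j$ in $W$, using \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sturm}]
We first read $W$ off $T[1]$. Each coset of $\Int e$ meets $J_1$ exactly once, so $X$ is an order isomorphism from $T[1]$ onto $G$. It sends $o$ to $0$. By Lemma~\ref{lem:rotation}, the kind of $\lambda(x)$ determines $\alpha(x)$. By Lemma~\ref{lem:memory}(ii), $X(x)+X(y)=X(z)$ holds exactly when $R_a(x,y,z,o)$ holds for some $a$ with $X(\kappa_1^a)=0$.

Let $\theta$ be a sentence true in $W$. One sentence true in $T[1]$ says that the formulas just given define a nontrivial ordered abelian group whose non-negative part satisfies $\theta\wedge T_0(\Sturm)$. Let $m$ be its quantifier rank, and let $c(i,j)$ be the $\equiv_m$-class of $B[i,j]$.

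\smallskip\noindent\textbf{A repeating block.}
Say that $i$ and $i'$ \emph{merge} if $c(i,j)=c(i',j)$ for some $j>i,i'$. By \eqref{eq:factor}, equality then holds for all larger $j$. Merging is therefore an equivalence relation with finitely many classes. Take an unbounded class and an element $i_0$ of it. Partition its elements $j>i_0$ according to $c(i_0,j)$ and the isomorphism type of the substructure of $T[j]$ formed by the constants. Some part $Y$ is unbounded. Call its two values $\varepsilon$ and $Q$. Then
\[
\text{for every }i\in Y,\quad c(i,j)=\varepsilon\text{ for all large }j\in Y.
\]
By Lemma~\ref{lem:finite}, there is a finite block $F$ in $\varepsilon$. Applying \eqref{eq:factor} to three sufficiently separated elements of $Y$ shows that $F\cdot F$ is defined and lies in $\varepsilon$. Hence so does every power $F^n$ with $n\ge1$.

By \eqref{eq:factor}, the constants of $F\cdot Q$ form a copy of $Q$. We thus obtain a chain of tails $Q\subseteq F\cdot Q\subseteq F^2\cdot Q\subseteq\cdots$. Its union $T^*$ satisfies $T^*\cong F^n\cdot T^*$. Under these isomorphisms, every element has the form $(x,d)$ for all large $n$, with $x\in F^n$ and $d$ a fixed one of the two constants.

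\smallskip\noindent\textbf{Replacing the tail.}
We show by induction on $k\le m$ that $T[i]\equiv_kT^*$ for all $i\in Y$. For $k=0$, the constants form a copy of $Q$ on both sides. Assume the claim for some $k<m$, and let $y\in T[i]$. By Lemma~\ref{lem:memory}(iii), choose $j\in Y$ such that $c(i,j)=\varepsilon$ and $y=(x,d)$ in $B[i,j]\cdot T[j]$, with $d$ a constant. Choose $x'\in F$ with $(B[i,j],x)\equiv_k(F,x')$. Composition and the induction hypothesis give
\[
(T[i],y)\equiv_k(F\cdot T^*,(x',d)).
\]
Conversely, write a given element of $T^*$ as $(x',d)\in F^n\cdot T^*$ with $n\ge1$. Take any $j\in Y$ with $c(i,j)=\varepsilon$, and answer $x'$ in $B[i,j]\equiv_mF^n$. This proves the claim for $k+1$.

\smallskip\noindent\textbf{The resulting word.}
Fix $i\in Y$ and a finite block $F_0\equiv_mB[1,i]$. Then $T[1]\equiv_mF_0\cdot T^*$. So $F_0\cdot T^*$ defines a nontrivial ordered abelian group whose non-negative part satisfies $\theta\wedge T_0(\Sturm)$.

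Among any three of its elements, two have the forms $(x,d)$ and $(x',d)$ in $(F_0\cdot F^n)\cdot T^*$, for the same $n$ and the same constant $d$. Every element between them also has second component $d$, so there are only finitely many. Applied to $0,z,2z$, this shows that $[0,z]$ is finite for every $z>0$. The group is therefore $\Int$, and its non-negative part is a Sturmian word satisfying $\theta$.
\end{proof}

\section{Independence via Bounded-Depth Proofs}\label{sec:indep}

Let $\PA(\Prop)$ be Peano arithmetic with induction extended to the predicates for $\Prop$. Multiplication is definable from addition and the squares~\cite{putnam}, and this gives an exact counterpart of $\PA(\Prop)$ in $\EL$. For a proposition $s\notin\Prop$, put
\begin{align*}
\gamma(x,d)&:=s_x\wedge([d]\neg s)_{x+1}\wedge s_{x+d+2},\\
\Sq&:=s\wedge\gamma(1,1)\wedge\forall x\,\forall d\,\bigl(\gamma(x,d)\to\gamma(x+d+2,d+2)\bigr).
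\end{align*}

\begin{corollary}[Peano induction]\label{cor:pa}
For closed $\varphi$ over $\Prop$, we have $\Sq\vdash\varphi$ if and only if $\PA(\Prop)\vdash T_0(\varphi)$.
\end{corollary}

\begin{proof}
Marking the squares turns a model of $\PA(\Prop)$ into an inductive word satisfying $\Sq$. Conversely, in an inductive word satisfying $\Sq$, each gap between marks exceeds the preceding gap by $2$. By induction, for each $n$ exactly one mark $f(n)$ is followed by a gap of $2n+1$, and $f(n+1)=f(n)+2n+1$. The equation $2z+f(x)+f(y)=f(x+y)$ then defines a total function $z=x\cdot y$ satisfying the recursion for multiplication, by induction on $y$. So the word expands definably to a model of $\PA(\Prop)$. Apply Theorem~\ref{thm:complete}.
\end{proof}

To show that the auxiliary proposition adds strength, we use two known results. Let $I\Delta_0(\Prop)$ be the fragment of $\PA(\Prop)$ with induction for bounded formulas only. At numerical arguments, a bounded formula becomes propositional when its quantifiers are expanded and each atom ``$p$ holds at $n$'' is made a variable.

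\begin{lemma}[Paris--Wilkie~\cite{pw}; see {\cite[\S9.1]{krajicek}}]\label{lem:pw}
If $\theta$ is bounded and $I\Delta_0(\Prop)\vdash\forall\bar x\,\theta(\bar x)$, then the translations of $\theta(\bar n)$ have Frege proofs of constant depth and of size polynomial in the values $\bar n$.
\end{lemma}

\begin{lemma}[H\aa stad~\cite{hastad}]\label{lem:hastad}
For odd $n$, take one variable for each edge of the $n\times n$ grid, and clauses saying that exactly one edge at each vertex is chosen. For each fixed depth, Frege refutations of these clauses do not have size polynomial in $n$.
\end{lemma}

\begin{theorem}[Independence]\label{thm:indep}
Let $\Prop=\{p,q\}$. The formula $\forall x\,\forall y\,\neg\Match(x,y)$, with $\Match$ as in \eqref{eq:match}, is valid and derivable from $\Sq$. It is not derivable in $\HH$.
\end{theorem}

\begin{proof}
Assume $\Match(x,y)$, and add the truth values of the four arguments of $\mathsf{One}$ over the positions $0,\dots,2y$. The total is $2y+1$. By $\zeta$ and $\zeta_{2y+1}$, the two sums for $p$ are equal, and so are the two sums for $q$. The total is thus even, a contradiction. This counting argument can be carried out in $\PA(\Prop)$, so Corollary~\ref{cor:pa} gives a derivation from $\Sq$.

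The first-order translation of $\Match(x,y)$ is bounded. Suppose that $I\Delta_0(\Prop)$ proves its negation for all $x,y$. For odd $n\ge3$, take $x+2=n$ and $2y+1=n^2$. Arrange the positions $n,\dots,n+n^2-1$ in rows of length $n$. Read $p$ as the edge to the right and $q$ as the edge downwards, and set all variables that do not denote grid edges to false. Then $\Match(x,y)$ becomes the matching condition of Lemma~\ref{lem:hastad}. Lemma~\ref{lem:pw} gives refutations of constant depth and polynomial size, which is impossible.

Hence some model of $I\Delta_0(\Prop)$ satisfies $\Match(a,b)$ for some $a,b$. Let $N=a+2b+3$ and $B=[0,N)$, so that $B$ contains every position inspected by the formula. Give $\Nat\times B$ addition with carry modulo $N$, and give $(n,r)$ the letter of $r$. Relations on $B$ defined by bounded formulas are closed under quantification over $B$, and nonempty sets of this form have least elements. By Lemma~\ref{lem:repeat}, we obtain an inductive word. It satisfies $\Match((0,a),(0,b))$, and soundness completes the proof.
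\end{proof}

\section{Discussion: Deductive Limits}

Corollary~\ref{cor:exists} and Theorem~\ref{thm:indep} leave a gap. We do not settle whether $\HH$ derives all valid closed formulas $\forall x\,\psi$ with $\psi$ quantifier-free. Our completeness proofs are also model-theoretic, and give no useful bound on the length of derivations.

The last part of the proof of Theorem~\ref{thm:sturm} uses a definable hierarchy of levels, boundedly many carries, and single levels that are $\equiv_m$-equivalent to finite structures. It is natural to ask which other classes of words admit such a hierarchy provably in $\PrI$. Paperfolding words and fixed points of Pisot substitutions are candidates.

\section{Conclusion}

With the unit law added, the Hilbert system of Droste and Zhang proves exactly the $\EL$ consequences of Presburger induction. The absence of equality and order atoms therefore costs no deductive power. No oracle is needed for existential validities, for an automatic word given by its recurrences, or for the class of Sturmian words. In the last case, aperiodicity, balance and induction yield the whole first-order theory with addition. The calculus does fail on a parity argument with two parameters, and one auxiliary proposition for the squares raises it to exactly the strength of Peano induction.

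\end{document}
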